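# Polynomial-Time Topology Recovery of Noise-Driven Oscillator Networks From Uncalibrated Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement noise biases the regressions used to estimate the topology of a nonlinear network, and a recent closed-loop analysis leaves an error floor that more data do not reduce. We remove this floor for oscillator networks, without calibration data. The couplings are unknown and pairwise, with at most $K$ harmonics and bounded total strength per node, and the nodes are driven by independent Gaussian noise. Unwrapped phases are measured with random dropouts and additive white noise, independent across nodes. The measurement noise laws are unknown; they need bounded second moments and characteristic functions bounded away from zero at the first $2K$ integers. Convex programs of polynomial size then recover the directed graph on $p$ nodes from $O(a_{\min}^{-2}\log p)$ steps of one trajectory, where $a_{\min}$ is the weakest edge weight. This order is optimal even for noiseless sensors. No mixing, incoherence or small-gain condition is needed, and the process noise supplies all the excitation. For first-order networks of bounded in-degree, with the condition on the characteristic functions imposed at finitely many further integers, a second stage estimates all weights at the optimal rate $\sqrt{\log p/T}$ from $T$ steps. It also tracks a drift of $\nu$ per step at the optimal rate $(\nu\log p)^{1/3}$.

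## I. Introduction

Coupled oscillators model generators in power grids, rhythmic neural populations and biological clocks. Their interaction graph must often be inferred from one passive recording, made with sensors that are noisy, lose samples and have never been compared with the true state. Such noise does more than slow down estimation: it can create apparent influences between nodes that do not interact [6].

Much is known when the states are observed exactly. Oscillator networks can be reconstructed from their response to driving [2]. Sparse linear stochastic networks can be learned in time logarithmic in the number of nodes under an incoherence condition [3]. Ising models can be learned without such a condition [4], also with missing entries [5]. For noisy recordings, Dönmez and Rink [7] reconstruct the resonant part of oscillator interactions, and Liu et al. [8] learn a graph together with its dynamics and examine observation noise numerically.

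Errors-in-variables methods address the bias directly. Loh and Wainwright [9] treat sparse linear models, given the noise covariance or an estimate of it. Dedecker et al. [10] treat scalar nonlinear autoregressions with a known noise law, and Kuang and Lin [12] debias continuous-time autoregressions with output noise. Instrumental variables [11] and proxy-based tests of conditional independence [13], [14] do not need the noise law, but they rest on rank or completeness assumptions. The power of the test in [14] also requires that a certain integral equation have no solution.

Peng, Zhu, Shen and Zhu [1] estimate the state and topology of a nonlinear network jointly and online. They represent the coupling by features of node pairs, learn this representation from full-state calibration records, and analyze the loop formed by a filter and a regression. Their bounds require a small-gain condition and do not vanish under fixed noise. They name instrumental variables, multi-step prediction errors and high-probability edge-wise inference as future work.

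We ask whether the topology can be recovered exactly and efficiently at a fixed noise level, with no calibration. There are three difficulties.

**(D1) Unknown attenuation.** Each sensor shrinks and rotates the nonlinear features by unknown factors, so the bias cannot simply be subtracted.

**(D2) Irrelevant instruments.** Past measurements are valid instruments. Under strong coupling, however, every feature of a few nodes at the previous step can be uncorrelated with the sender of an edge (Remark IV.1). Searching over larger sets of nodes is too expensive.

**(D3) Dependent regressors.** Synchronization makes the regressors nearly collinear, and a large network may mix very slowly.

We overcome these difficulties for pairwise trigonometric couplings, Gaussian process noise and additive sensors with random dropouts (Assumption 1). This class contains the Kuramoto and active-rotator networks of [1] with their linear phase sensor. The contributions are as follows.

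- **Representation.** For each sender, a combination of $O(p)$ measured features acts, in expectation, as differentiation with respect to the sender's current phase. Its coefficients are unknown but have bounded $\ell_1$ norm (Theorem IV.3).
- **Inference.** Each possible edge receives a score from convex programs. The combination above is a dual certificate for these programs and is never computed. For weights, the unknown attenuation cancels in the geometric mean of two regression coefficients.
- **Guarantees.** Each score equals the edge weight up to constant factors and an error $O(\sqrt{\log p/T})$ (Theorem VI.1). This holds for any relative degree when the linear part of the node dynamics is known. For first-order networks of bounded in-degree, the weights themselves are estimated at this rate (Theorem VI.3). The rates cannot be improved (Proposition VI.6).

The score adapts the proxy test of [13], [14] to an $\ell_1$–$\ell_\infty$ form resembling the Dantzig selector [16]. Gaussian integration by parts is used as in [15] and in score matching [18]. To our knowledge, the new elements are the low-order certificate, which proves that the test detects every edge, and the self-calibration of the weights.

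Section II collects two tools and Section III states the problem. Section IV constructs the certificate, Section V gives the algorithm and Section VI the guarantees. Section VII concludes, and the Appendices contain the proofs.

**Notation.** We write $\imath^2=-1$, and $\mathbf 1_j$ is the $j$-th unit vector. The support of $n\in\mathbb Z^p$ is $\operatorname{supp}n$. For a set $U$ of nodes, $x_U$ is the corresponding subvector.

## II. Preliminaries

### A. Gaussian Vectors and Trigonometric Polynomials

Fix $\sigma>0$ and an integer $K\ge1$. Let $\lambda$ be the least eigenvalue of the matrix $(e^{-\sigma^2(m-m')^2/2})_{|m|,|m'|\le K}$, and put $\lambda_0=\sqrt{2\pi}\,\sigma^{-1}e^{-\pi^2/(2\sigma^2)}$.

**Lemma II.1.** *Let $X\in\mathbb R^p$ have independent Gaussian coordinates with arbitrary means and variances $\sigma_l^2\ge\sigma^2$.*

*(i) For every trigonometric polynomial $H$ and integer $m$,*
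$$\mathbb E\big[(X_j-\mathbb EX_j-\imath m\sigma_j^2)e^{\imath mX_j}H(X)\big]=\sigma_j^2\,\mathbb E\big[e^{\imath mX_j}\partial_jH(X)\big].$$

*(ii) The law of $X_U$ modulo $2\pi$ has density at least $\lambda_0^{|U|}$ with respect to the uniform law.*

*(iii) If $i\ne j$ and $G=\sum_{|m|,|m'|\le K}G_{m'm}e^{\imath(m'X_i+mX_j)}$, then $\mathbb E|G|^2\ge\lambda^2\sum|G_{m'm}|^2$. Moreover, $\lambda\ge\lambda_0$ for every $K$.*

*Proof.* See Appendix A.

### B. Truncated Averages

Sensor errors may have heavy tails, so we truncate, as in [17]. For a window $\mathcal T$ of $T$ consecutive times and a level $L$, let
$$\langle X\rangle=\frac1T\sum_{t\in\mathcal T}X_t\,\mathbb 1\{|X_t|\le L\}.\tag{1}$$

**Lemma II.2.** *Let $(\mathcal G_t)$ be a filtration. Let $X_t$ be complex and $\mathcal G_{t+M}$-measurable, with $\mathbb E[|X_t|^2\mid\mathcal G_t]\le1$. If $\ell>0$ and $L=\sqrt{T/(M\ell)}$, then with probability at least $1-4Me^{-\ell}$,*
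$$\Big|\langle X\rangle-\frac1T\sum_{t\in\mathcal T}\mathbb E[X_t\mid\mathcal G_t]\Big|\le5\sqrt{M\ell/T}.$$

*Proof.* See Appendix A.

## III. Problem Formulation

### A. Oscillator Network

The unwrapped phases $\theta_k\in\mathbb R^p$, $p\ge2$, and their measurements satisfy
$$\sum_{u=0}^r\alpha_{i,u}\theta_{i,k+u}=b_i(\theta_k)+e_{i,k}+w_{i,k+r},\qquad z_{i,k}=\theta_{i,k}+v_{i,k},\tag{2}$$
where $r\ge1$ and $\alpha_{i,r}=1$. The value $z_{i,k}$ is delivered only if $o_{i,k}=1$. The network is *first order* if the left side of (2) is $\theta_{i,k+1}-\theta_{i,k}$.

The process noise is $w_{i,k}\sim\mathcal N(0,\sigma_i^2)$, and $o_{i,k}$ is Bernoulli with mean $q_i$. The law of $v_{i,k}$ depends only on $i$ and has characteristic function $\varphi_i$. All these variables are mutually independent. They are also independent of the initial state $(\theta_0,\dots,\theta_{r-1})$, which is arbitrary. The mismatch $e_{i,k}$ is any measurable function of $\theta_0,\dots,\theta_{k+r-1}$; it accounts for unmodeled terms and drifting weights.

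Let $\Lambda_i(K)$ consist of the $n\in\mathbb Z^p$ with $\|n\|_\infty\le K$ and at most one nonzero entry outside position $i$. The drift of node $i$ is the real function
$$b_i(\theta)=\sum_{n\in\Lambda_i(K)}c_{i,n}e^{\imath n\cdot\theta}.$$
For $j\ne i$, the weight of the edge from $j$ to $i$ is
$$a_{ij}=\sum_{n:\,n_j\ne0}|c_{i,n}|.$$
The edge set is $\mathcal E=\{(i,j):a_{ij}>0\}$, and $a_{\min}>0$ denotes a lower bound on the nonzero weights.

**Remark III.1.** A Kuramoto term $a\sin(\theta_j-\theta_i)$ has weight $|a|$. Each edge may have its own coupling function, so phase lags, Winfree couplings and active rotators are included. A discretized swing equation with known damping $\vartheta_i$, noise in the velocity and only the angle measured is the case $r=2$, $\alpha_i=(1-\vartheta_i,\vartheta_i-2,1)$. Sensors of this relative degree are treated only empirically in [1].

### B. Problem Statement

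**Assumption 1.** There are constants $B\ge1$, $\sigma>0$, $\kappa\in(0,1]$ and $\eta\in[0,B]$ such that, for every node $i$:

- (A1) $\sum_n|c_{i,n}|\le B$, and $|e_{i,k}|\le\eta$ during the record that is used.
- (A2) $\sigma\le\sigma_i\le B$.
- (A3) $\mathbb Ev_{i,k}^2\le B^2$, and $q_i^{r+1}|\varphi_i(m)|\ge\kappa$ for all integers $|m|\le2K$.

Gaussian or Laplace noise of any variance satisfies (A3) for suitable $B$ and $\kappa$. The noise need not be centered or symmetric.

**Information pattern.** The estimator knows $K,B,\sigma,\kappa$ and the coefficients $\alpha_{i,u}$, and it sees the measurements delivered during $T+2r$ consecutive steps. It does not know the $c_{i,n}$, $\sigma_i$, $q_i$ or $\varphi_i$, and it has no record of true states. The task is to recover $\mathcal E$ and the weights.

## IV. Representation of the Measured Features

### A. Features and Their Attenuation

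Put $A=\max_i\sum_u|\alpha_{i,u}|$ and $\bar B=(3+A)B$. From the data we form
$$y_{i,t}=\frac1{\bar B}\Big(\prod_{u=0}^ro_{i,t+u}\Big)\sum_{u=0}^r\alpha_{i,u}z_{i,t+u},\qquad\chi_t(n)=\prod_{l\in\operatorname{supp}n}o_{l,t}e^{\imath n_lz_{l,t}}.$$
For an ordered pair $i\ne j$ we use three lists.

- The *responses* are $R_t(m)=y_{i,t}e^{\imath mz_{i,t}}$ for $|m|\le K$.
- The *regressors* are $\chi_t(n)$ for $n\in\Lambda_i(2K)$ with $n_j=0$.
- The *instruments* $\psi_t\in\mathcal I_j$ are $y_{j,t-r}e^{\imath mz_{j,t}}$ and $\chi_t(m\mathbf 1_j)\chi_{t-r}(n)$, for $1\le|m|\le K$ and $n\in\Lambda_j(K)$.

The current measurement of the sender $j$ is therefore used in the instruments and excluded from the regressors.

For the analysis, let $X^\circ$ be the feature $X$ with the mismatch removed. That is, each $y_{i,t}$ is replaced by
$$y^\circ_{i,t}=\frac1{\bar B}\Big(\prod_uo_{i,t+u}\Big)\Big(b_i(\theta_t)+w_{i,t+r}+\sum_u\alpha_{i,u}v_{i,t+u}\Big).$$
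Let $\mathbb E_v$ integrate out the sensor variables $(o,v)$. Let $\mathcal F_t$ be generated by the initial state, the $w_s$ with $s<t$, and the $(o_s,v_s)$ with $s<t-r$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We always take $t>r$. Then $\theta_t-w_t$ is $\mathcal F_t$-measurable, so Lemma II.1 applies to $\theta_t$ under $\mathbb E_t$.

**Lemma IV.1 (Attenuation).** *Let $\mu(n)=\prod_{l\in\operatorname{supp}n}q_l\varphi_l(n_l)$ and $\tau_i(m)=q_i^{r+1}\varphi_i(m)$. For $u\in\{0,r\}$ there are constants $\xi_{i,u}(m)$ of modulus at most $AB$ such that*
$$\mathbb E_v\chi_t(n)=\mu(n)e^{\imath n\cdot\theta_t},\tag{3}$$
$$\mathbb E_v\big[y^\circ_{i,t}e^{\imath mz_{i,t+u}}\big]=\frac{e^{\imath m\theta_{i,t+u}}}{\bar B}\Big(\tau_i(m)\big(b_i(\theta_t)+w_{i,t+r}\big)+\xi_{i,u}(m)\Big).\tag{4}$$
*If $\psi$ is an instrument and $X$ is a response or regressor for the same pair, then*
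$$\mathbb E_t[\psi^\circ_tX^\circ_t]=\mathbb E_t[\mathbb E_v\psi_t^\circ\cdot\mathbb E_vX_t^\circ].\tag{5}$$

*Proof.* See Appendix B.

### B. Absent Edges

If $j$ does not act on $i$, the regressors explain each response as far as the instruments can tell.

**Proposition IV.2.** *Under Assumption 1, for each $i\ne j$ and $|m|\le K$ there is a deterministic $\beta$ with $\|\beta\|_1\le\kappa^{-2}$ such that, for all $t$ and all $\psi\in\mathcal I_j$,*
$$\Big|\mathbb E_t\Big[\psi_t^\circ\Big(R_t^\circ(m)-\sum_n\beta_n\chi_t(n)\Big)\Big]\Big|\le\frac{a_{ij}}{\bar B}.$$

*Proof.* See Appendix B.

### C. Present Edges

The converse is the main step. The process noise of the sender is the only fresh randomness that reaches its phase and no other. The next theorem isolates this noise using features of node pairs.

**Theorem IV.3 (Differentiating instrument).** *Under Assumption 1, for each $j$ and $1\le|m|\le K$ there is a linear combination $\Psi_t(m)$ of the instruments in $\mathcal I_j$ with the following properties. Its coefficients are deterministic, do not depend on $t$, and have $\ell_1$ norm at most $3KB\kappa^{-3}$. For every $i\ne j$, every regressor $\chi_t(n)$ and every $|m'|\le K$,*
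$$\mathbb E_t[\Psi^\circ_t(m)\chi_t(n)]=0,\tag{6}$$
$$\mathbb E_t[\Psi^\circ_t(m)R^\circ_t(m')]=\frac{\sigma_j^2\tau_i(m')}{\bar B^2}\,\mathbb E_t\big[e^{\imath(m'\theta_{i,t}+m\theta_{j,t})}\,\partial_jb_i(\theta_t)\big].\tag{7}$$

*Proof.* See Appendix B.

Identity (6) is exact, however strongly the nodes are correlated. A linear combination of the right sides of (7) equals $\mathbb E_t(\partial_jb_i)^2$, which is positive whenever the edge is present, whatever the past.

**Remark IV.1 (Lagged features can be useless).** Consider a first-order network with uniform initial phases. Let nodes $1,\dots,d$ be free, let $b_j=a\sum_{l\le d}\sin\theta_l$ with $a$ a zero of the Bessel function $J_0$, and let $b_i=\sin\theta_j$. The phases stay uniform on the torus. If $\operatorname{supp}n$ omits a free node, integration over that node gives $\mathbb E[\chi_{t-1}(n)e^{\pm\imath\theta_{j,t}}]=0$. Hence no feature $\chi_{t-1}(n)$ of fewer than $d$ nodes is correlated with the term that $j$ sends to $i$.

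## V. Algorithm Design

### A. Edge Scores

Over all pairs $(i,j)$, there are at most $N=560K^5p^4$ products of an instrument with a response or regressor. Given $\delta\in(0,1/2]$, put
$$M=2r+1,\qquad\ell=\log(4MN/\delta),\qquad L=\sqrt{T/(M\ell)}.$$
With the averages (1), the score of the pair $(i,j)$ is
$$S_{ij}=\max_{|m|\le K}\ \min_{\|\beta\|_1\le\kappa^{-2}}\ \max_{\psi\in\mathcal I_j}\Big|\langle\psi R(m)\rangle-\sum_n\beta_n\langle\psi\chi(n)\rangle\Big|,\tag{8}$$
where the complex vector $\beta$ is indexed by the regressors.

### B. Self-Calibrated Weights

Suppose that the network is first order with in-degree at most $d\le p-1$, and fix an integer $D\ge2K$. Let $V_i$ consist of $i$ and the $d$ nodes $j$ with the largest scores $S_{ij}$. Put $U_i=\bigcup_{l\in V_i}V_l$. For each $n\in\Lambda_i(K)$ supported in $V_i$, including $n=0$, compute
$$\hat\beta^{\,n}\in\operatorname*{arg\,min}_{\|\beta\|_1\le\kappa^{-3}}\ \max_{n''}\Big|\big\langle\chi_{t-1}(n'')\,y_{i,t}\chi_t(-n)\big\rangle-\sum_{n'}\beta_{n'}\big\langle\chi_{t-1}(n'')\chi_t(n')\big\rangle\Big|.\tag{9}$$
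Here $n'$ is supported in $V_i$ with $\|n'\|_\infty\le2K$, and $n''$ is supported in $U_i$ with $\|n''\|_\infty\le D$. The truncation level is chosen as above, with $M=4$ and with $N$ replaced by the number of products that can occur in (9) over all choices of the sets.

Put $\hat P_n=\bar B\hat\beta^{\,0}_n$ and $\hat Q_n=\bar B\hat\beta^{\,n}_0$. The sensors divide the first coefficient by $\mu(n)$ and multiply the second by $\overline{\mu(n)}$. The attenuation therefore cancels in the modulus of their product.

Let $\hat q_i$ be the larger of $\kappa$ and the delivery frequency of node $i$ in the window. Define
$$\hat c_{i,0}=\frac{\hat P_0}{\hat q_i^2},\qquad\hat c_{i,n}=\frac{\hat P_n}{|\hat P_n|}\left(\frac{|\hat P_n\hat Q_n|}{\hat q_i^{\,4-\mathbb 1\{n_i\ne0\}}}\right)^{1/2}\quad(n\ne0).\tag{10}$$
Set $\hat c_{i,n}=0$ if $n$ is not supported in $V_i$ or $\hat P_n=0$. Finally, let $\hat a_{ij}=\sum_{n_j\ne0}|\hat c_{i,n}|$.

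### C. Complete Algorithm and Complexity

**Algorithm 1.** At each time step:

1. Move the window forward and update the truncated averages.
2. Compute the scores (8).
3. For the graph, report the pairs whose score exceeds the threshold of Theorem VI.1.
4. For the weights, solve (9) and evaluate (10).

Step 1 updates $O(K^5p^4)$ sums. Step 2 solves $O(Kp^2)$ second-order cone programs, each with $O(K^2p)$ unknown coefficients and $O(K^3p)$ constraints. Neither count depends on the degrees or on the coupling strength. For fixed $d,K,D$, Step 4 takes $O(pT)$ operations to form its averages and solves $O(p)$ programs of bounded size.

## VI. Theoretical Analysis

### A. Edge-Support Recovery

Define
$$\varepsilon=5\sqrt{\frac{M\ell}T}+\frac{2\eta}{\bar B},\qquad\gamma=\frac{\sigma^2\lambda^2\kappa^4}{18K^3B\bar B^2}.\tag{11}$$

**Theorem VI.1 (Recovery with uncalibrated sensors).** *Under Assumption 1, with probability at least $1-\delta$, all pairs $i\ne j$ satisfy*
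$$\gamma a_{ij}-\frac{2\varepsilon}{\kappa^2}\ \le\ S_{ij}\ \le\ \frac{a_{ij}}{\bar B}+\frac{2\varepsilon}{\kappa^2}.\tag{12}$$
*On this event, $\mathcal E=\{(i,j):S_{ij}>\gamma a_{\min}/2\}$ whenever $\varepsilon<\gamma\kappa^2a_{\min}/4$. For $\eta=0$, this holds as soon as*
$$T>\frac{400\,M\ell}{\gamma^2\kappa^4a_{\min}^2}.\tag{13}$$

*Proof.* See Appendix C.

**Remark VI.1.** The bound (13) depends on $p$ only through $\ell=O(\log(rKp/\delta))$. It is polynomial in $B$, $K$ and $1/\kappa$. It holds for every graph and initial state, so it covers nearly locked and nonstationary trajectories. Every fixed measurement noise level is allowed, although $1/\kappa$ grows exponentially with the variance of Gaussian noise. After an abrupt rewiring, the theorem applies again as soon as the whole record follows the change.

Smooth couplings with infinitely many harmonics are covered if the characteristic functions decay only polynomially, as for Laplace noise.

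**Corollary VI.2 (Smooth couplings).** *Let $e_{i,k}=0$, and let $b_i$ have frequencies in $\bigcup_K\Lambda_i(K)$ with $\sum_n(1+\|n\|_\infty)^s|c_{i,n}|\le B$. Assume (A2), $\mathbb Ev_{i,k}^2\le B^2$, and $q_i^{r+1}|\varphi_i(m)|\ge\kappa_0(1+|m|)^{-\upsilon}$ for all integers $m$, where $\kappa_0>0$, $\upsilon\ge0$ and $s>6\upsilon+3$. For $a_{\min}\le1$, thresholding the scores with a suitable $K$ recovers $\mathcal E$ with probability at least $1-\delta$ when*
$$T\ge C\,a_{\min}^{-2s/(s-6\upsilon-3)}\log\frac p{\delta a_{\min}}.$$
*The constant $C$ depends only on $r,A,B,\sigma,\kappa_0,s,\upsilon$.*

*Proof.* See Appendix E.

### B. Weight Estimation

**Theorem VI.3 (Self-calibration).** *There is $D=D(d,K,B,\sigma)$ with the following property. Let the network be first order with in-degree at most $d$, and let Assumption 1 hold with (A3) extended to $|m|\le D$. Then, with probability at least $1-3\delta$,*
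$$\max_{i,n}\Big|\hat c_{i,n}-\frac{|\mu(n)|}{\mu(n)}c_{i,n}\Big|+\max_{i\ne j}|\hat a_{ij}-a_{ij}|\le C\Big(\sqrt{\frac{\log(p/\delta)}T}+\eta\Big),\tag{14}$$
*where $C$ depends only on $d,K,B,\sigma,\kappa$.*

*Proof.* See Appendix D.

No lower bound on the weights is needed. If $\varphi_l(m)>0$ for $|m|\le K$, as for centered Gaussian or Laplace noise, the phase factor in (14) is one and the whole drift is recovered. If $K=1$, the factor only moves the origin of $\theta_l$ by $\arg\varphi_l(1)$. Such an offset cannot be distinguished from a sensor bias.

### C. Time-Varying Topology and State Estimation

**Corollary VI.4 (Tracking).** *Let the coefficients vary deterministically, with $\sum_n|c_{i,n,k+1}-c_{i,n,k}|\le\nu$ for some $\nu>0$ and no other mismatch. Suppose that the hypotheses of Theorem VI.3 hold at each time. Use the latest window of length $T=\lceil(\nu^{-2}\log(p/\delta))^{1/3}\rceil$. At any given time at which this window is full, with probability at least $1-3\delta$, all current weights are estimated within $C(\nu\log(p/\delta))^{1/3}$.*

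The topology estimator uses no state estimates. It can therefore supply a model to an observer without closing a loop.

**Corollary VI.5 (State estimation).** *In Theorem VI.3, let $\eta=0$, $q_i=1$ and $\varphi_i(m)>0$ for $|m|\le K$. Let $\hat b^{(k)}$ be the real part of the drift estimated from $z_0,\dots,z_k$ with $\delta=k^{-2}$, and zero for $k<3$. Choose $g\in(0,1]$ with $(1-g)(1+2KB)<1$, and run*
$$\hat\theta_{k+1}=(1-g)\big(\hat\theta_k+\hat b^{(k)}(\hat\theta_k)\big)+gz_{k+1}.$$
*If $\theta^{\rm or}_k$ is the same observer run with the true drift, then almost surely $\|\hat\theta_k-\theta_k^{\rm or}\|_\infty=O(\sqrt{\log(pk)/k})$.*

*Proofs.* See Appendix E.

### D. Lower Bounds

**Proposition VI.6.** *Let $p\ge17$. Consider first-order Kuramoto networks with one edge and $\sigma_i=\sigma$, whose states $\theta_0,\dots,\theta_T$ are observed exactly. Suppose that either*

*(i) the weight is a constant $a\le B$ and $T\le\sigma^2\log(p-1)/(2a^2)$; or*

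*(ii) the weight may drift by $\nu$ per step and its value at time $T$ is $a=\min\{B,(\nu\sigma^2\log(p-1))^{1/3}\}$.*

*Then every procedure misidentifies the edge with probability at least $1/2$ for some such network. Likewise, every estimator of the current weights has maximum error at least $a/2$ with probability at least $1/2$ for some such network.*

*Proof.* See Appendix E.

Thus the dependence on $p$, $T$, $a_{\min}$ and $\nu$ in Theorems VI.1 and VI.3 and Corollary VI.4 is optimal. With the other parameters fixed, unknown noisy sensors cost only a constant factor compared with perfect ones.

## VII. Conclusion

For oscillator networks satisfying Assumption 1, the graph can be recovered in polynomial time, without calibration, from a record of the same order of length as with perfect sensors. First-order networks of bounded in-degree also admit weight estimates with no error floor.

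The proofs use Gaussian process noise, additive white sensor noise on unwrapped phases, independence across nodes and random dropouts. They do not cover round-robin schedules, phasor sensors, or the nonperiodic traffic and gene models of [1]. The constants have not been optimized, and the constant in Theorem VI.3 grows rapidly with $d$. No numerical performance is claimed.

## Appendix A. Proofs of Lemmas II.1 and II.2

*Proof of Lemma II.1.* For (i), apply Stein's identity $\mathbb E[(X_j-\mathbb EX_j)F(X)]=\sigma_j^2\mathbb E\,\partial_jF(X)$ to $F=e^{\imath mx_j}H$.

For (ii) and (iii), write $X=X'+Z$ in law, with $Z\sim\mathcal N(0,\sigma^2I)$ independent of $X'$, and condition on $X'$. Each point of the circle has a representative within distance $\pi$ of $X'_l$. The Gaussian density there is at least $\lambda_0/(2\pi)$, which proves (ii).

Given $X'$, the mean of $|G|^2$ is a quadratic form in the numbers $G_{m'm}e^{\imath(m'X_i'+mX_j')}$. Its matrix is the Kronecker square of the matrix defining $\lambda$, which gives the inequality in (iii). Part (ii) in one dimension and Parseval's identity give $\lambda\ge\lambda_0$. ∎

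*Proof of Lemma II.2.* Let $Z_t$ be plus or minus the real or imaginary part of $X_t\mathbb 1\{|X_t|\le L\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\big[\exp\big((Z_t-\mathbb E[Z_t\mid\mathcal G_t])/L-L^{-2}\big)\mid\mathcal G_t\big]\le1.$$
Along one residue class modulo $M$, the product of these exponentials has mean at most one. Apply Markov's inequality to each class and each of the four choices of $Z$. Outside an event of probability at most $4Me^{-\ell}$,
$$\sum_t\big(Z_t-\mathbb E[Z_t\mid\mathcal G_t]\big)\le T/L+ML\ell.$$
Truncation changes each conditional mean by at most $1/L$. The real and imaginary errors are therefore at most $2/L+ML\ell/T=3\sqrt{M\ell/T}$, and $3\sqrt2<5$. ∎

## Appendix B. Proofs for Section IV

*Proof of Lemma IV.1.* Substitute $z=\theta+v$ and use the independence of the sensor variables. This gives (3) and (4), with
$$\xi_{i,u}(m)=q_i^{r+1}\,\mathbb E\Big[e^{\imath mv_{i,t+u}}\sum_{u'}\alpha_{i,u'}v_{i,t+u'}\Big].$$
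This number does not depend on $t$ and has modulus at most $AB$.

For (5), we list the sensor variables in each feature:

- An instrument involves node $j$ at times $t-r,\dots,t$ and other nodes at time $t-r$.
- A response involves node $i$ at times $t,\dots,t+r$.
- A regressor involves nodes other than $j$ at time $t$.

The first set is disjoint from the other two. All these variables are independent of the $\sigma$-algebra generated by $\mathcal F_t$ and the state path. Conditioning on that $\sigma$-algebra proves (5). ∎

We also need a moment bound. Put
$$Y_{i,t}=\frac1{\bar B}\Big(2B+|w_{i,t+r}|+\sum_u|\alpha_{i,u}||v_{i,t+u}|\Big).$$
By (A1)–(A3) and Minkowski's inequality,
$$|y_{i,t}|\le Y_{i,t},\qquad|y_{i,t}^\circ|\le Y_{i,t},\qquad\mathbb EY_{i,t}^2\le1.\tag{15}$$
For $i\ne j$, the variables $Y_{i,t}$ and $Y_{j,t-r}$ and the $\sigma$-algebra $\mathcal F_t$ are mutually independent.

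*Proof of Proposition IV.2.* Let $b_{ij}$ be the sum of the terms of $b_i$ with $n_j\ne0$, so that $|b_{ij}|\le a_{ij}$. Consider
$$\bar B^{-1}e^{\imath m\theta_i}\big(\tau_i(m)(b_i-b_{ij})(\theta)+\xi_{i,0}(m)\big).$$
Its frequencies index regressors, and its coefficients have $\ell_1$ norm at most $(B+AB)/\bar B\le1$. Let $\beta_n$ be its $n$-th coefficient divided by $\mu(n)$. Since $|\mu(n)|\ge\kappa^2$, we have $\|\beta\|_1\le\kappa^{-2}$. By (3) and (4),
$$\mathbb E_v\Big[R_t^\circ(m)-\sum_n\beta_n\chi_t(n)\Big]=\bar B^{-1}\tau_i(m)e^{\imath m\theta_{i,t}}\big(b_{ij}(\theta_t)+w_{i,t+r}\big).$$
The variable $w_{i,t+r}$ is centered and independent of $(\mathcal F_t,\theta_t,\mathbb E_v\psi_t^\circ)$, so it contributes nothing in (5). Finally, $\mathbb E_t|\psi_t^\circ|\le1$ by (15). ∎

*Proof of Theorem IV.3.* Put
$$\zeta_t=\bar B^{-1}(w_{j,t}-\imath m\sigma_j^2)e^{\imath m\theta_{j,t}}.$$
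Apply (4) to node $j$ at time $t-r$ with $u=r$, and solve for the term containing $w_{j,t}$:
$$\zeta_t=\frac{\mathbb E_v[y^\circ_{j,t-r}e^{\imath mz_{j,t}}]}{\tau_j(m)}-\frac{e^{\imath m\theta_{j,t}}}{\bar B}\Big(b_j(\theta_{t-r})+\frac{\xi_{j,r}(m)}{\tau_j(m)}+\imath m\sigma_j^2\Big).$$
Expand $b_j$ and use, for $n\in\Lambda_j(K)$,
$$e^{\imath m\theta_{j,t}}e^{\imath n\cdot\theta_{t-r}}=\frac{\mathbb E_v[\chi_t(m\mathbf 1_j)\chi_{t-r}(n)]}{\mu(m\mathbf 1_j)\mu(n)}.$$
This gives a combination $\Psi_t(m)$ of instruments with $\mathbb E_v\Psi^\circ_t(m)=\zeta_t$. Its coefficients have $\ell_1$ norm at most
$$\kappa^{-1}+\bar B^{-1}\big(B\kappa^{-3}+AB\kappa^{-2}+KB^2\kappa^{-1}\big)\le3KB\kappa^{-3}.$$

By Lemma II.1(i), every trigonometric polynomial $H$ satisfies
$$\mathbb E_t[\zeta_tH(\theta_t)]=\bar B^{-1}\sigma_j^2\,\mathbb E_t[e^{\imath m\theta_{j,t}}\partial_jH(\theta_t)].$$
For a regressor, the right side of (3) does not depend on $\theta_j$. With (5), this gives (6). For a response, use (4) with $u=0$. The term $w_{i,t+r}$ again contributes nothing, and the remaining terms depend on $\theta_j$ only through $b_i$. This gives (7). ∎

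## Appendix C. Proof of Theorem VI.1

*Step 1 (concentration).* Let $X$ be one of the products in (8), and write
$$\langle X\rangle_0=\frac1T\sum_t\mathbb E_tX_t^\circ.$$
The variable $X_t$ is $\mathcal F_{t+2r+1}$-measurable. By (15) and the independence stated after it, $\mathbb E_t|X_t|^2\le1$. Since $|y-y^\circ|\le\eta/\bar B$, we also have $\mathbb E_t|X_t-X_t^\circ|\le2\eta/\bar B$.

Each pair has at most $20K^3p$ instruments and at most $28K^2p$ responses and regressors, so there are at most $N$ products. By Lemma II.2 and a union bound, with probability at least $1-\delta$, all of them satisfy $|\langle X\rangle-\langle X\rangle_0|\le\varepsilon$. We work on this event. For every feasible $\beta$, replacing $\langle\cdot\rangle$ by $\langle\cdot\rangle_0$ changes a residual in (8) by at most $(1+\kappa^{-2})\varepsilon\le2\varepsilon/\kappa^2$.

*Step 2 (upper bound).* Insert the vectors of Proposition IV.2 into (8). This gives the right inequality in (12).

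*Step 3 (lower bound).* Put $S'=S_{ij}+2\varepsilon/\kappa^2$. For each $|m'|\le K$, a minimizer $\beta$ in (8) satisfies
$$\Big|\langle\psi R(m')\rangle_0-\sum_n\beta_n\langle\psi\chi(n)\rangle_0\Big|\le S'\qquad(\psi\in\mathcal I_j).$$
Combine these inequalities with the coefficients of $\Psi(m)$. By (6), every term containing $\beta$ disappears, so it does not matter that $\beta$ depends on the data. Write $G=\partial_jb_i$. By (7), for $1\le|m|\le K$,
$$\Big|\frac1T\sum_t\mathbb E_t\big[e^{\imath(m'\theta_{i,t}+m\theta_{j,t})}G(\theta_t)\big]\Big|\le\frac{3KB\bar B^2}{\sigma^2\kappa^4}S'.\tag{16}$$

The function $G$ is real and equals $\sum G_{m'm}e^{\imath(m'\theta_i+m\theta_j)}$, where the sum has at most $6K^2$ terms, all with $m\ne0$. Put $\Gamma=\sum|G_{m'm}|$. Differentiation multiplies each coefficient by $\imath m$, so $\Gamma\ge a_{ij}$. Expand one factor of $G^2$ and use (16). With Lemma II.1(iii) and the Cauchy–Schwarz inequality,
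$$\frac{\lambda^2\Gamma^2}{6K^2}\le\frac1T\sum_t\mathbb E_t\big[G(\theta_t)^2\big]\le\Gamma\,\frac{3KB\bar B^2}{\sigma^2\kappa^4}S'.$$
Hence $S'\ge\gamma\Gamma\ge\gamma a_{ij}$.

*Step 4 (threshold).* Suppose that $2\varepsilon/\kappa^2<\gamma a_{\min}/2$. By (12), absent edges have scores below $\gamma a_{\min}/2$ and present edges have scores above it. For $\eta=0$, this condition is (13). ∎

## Appendix D. Proof of Theorem VI.3

Put $\bar\varepsilon=\sqrt{\log(p/\delta)/T}+\eta$. The letter $C$ denotes constants depending only on $d,K,B,\sigma,\kappa$. The constants $c_0,C_0,c_1$ do not depend on $\kappa$ or $D$.

*Step 1 (selected sets).* Work on the event (12). If a true in-neighbor $j$ of $i$ is not in $V_i$, then some selected node $l\ne i$ has $a_{il}=0$. Thus $S_{ij}\le S_{il}\le2\varepsilon/\kappa^2$, and (12) gives $a_{ij}\le C\bar\varepsilon$.

Let $b_i^*$ be the sum of the terms of $b_i$ supported in $V_i$. At most $d$ edges are omitted, so the omitted coefficients have $\ell_1$ norm at most $C\bar\varepsilon$. In particular,
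$$\sup|b_i-b_i^*|\le C\bar\varepsilon\qquad\text{for all }i.\tag{17}$$

*Step 2 (concentration).* Since $|U_i|\le(d+1)^2$, at most $(Cp)^C$ products can occur in (9). Apply Lemma II.2 to all of them, with $\mathcal G_t=\mathcal F_{t-1}$ and $M=4$. With probability at least $1-\delta$, each satisfies
$$\Big|\langle X\rangle-\frac1T\sum_t\mathbb E_{t-1}X_t^\circ\Big|\le C\bar\varepsilon.$$
By Hoeffding's inequality, $\max_i|\hat q_i-q_i|\le C\bar\varepsilon$ with probability at least $1-\delta$.

We work on the intersection of the three events. Below, conditional expectations are integrals against the conditional law, with the selected sets and fitted coefficients held fixed. This is legitimate because the bounds above hold for all choices simultaneously.

*Step 3 (population coefficients).* Fix $i$ and $n$ as in (9). The computation in Lemma IV.1 gives
$$\mathbb E_v[y_{i,t}^\circ\chi_t(-n)]=\bar B^{-1}e^{-\imath n\cdot\theta_t}\big(\tau^n(b_i(\theta_t)+w_{i,t+1})+\xi^n\big),$$
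where
$$\tau^n=q_i^{2-\mathbb 1\{n_i\ne0\}}\,\overline{\mu(n)},\qquad|\xi^n|\le2B,\qquad\xi^0=0.$$
Define $\beta^n$ by
$$\sum_{n'}\beta^n_{n'}\mu(n')e^{\imath n'\cdot\theta}=\bar B^{-1}e^{-\imath n\cdot\theta}\big(\tau^nb_i^*(\theta)+\xi^n\big).\tag{18}$$
Each frequency on the right involves at most three nodes, so $\|\beta^n\|_1\le\kappa^{-3}$.

The instruments in (9) use only sensor variables at time $t-1$, so the factorization (5) holds for them. By (17) and Step 2, the objective in (9) is at most $C\bar\varepsilon$ at $\beta^n$, and hence also at $\hat\beta^{\,n}$. Put
$$f(\theta)=\sum_{n'}(\hat\beta^{\,n}_{n'}-\beta^n_{n'})\mu(n')e^{\imath n'\cdot\theta},$$
and let $\|f\|\le2\kappa^{-3}$ be the $\ell_1$ norm of its coefficients. Subtracting the two residuals and dividing by $\mu(n'')$ gives
$$\Big|\frac1T\sum_t\mathbb E_{t-1}\big[e^{\imath n''\cdot\theta_{t-1}}f(\theta_t)\big]\Big|\le C\bar\varepsilon\tag{19}$$
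for every $n''$ in (9).

*Step 4 (the local instruments determine $f$).* Write $V=V_i$ and $U=U_i$. Let $\tilde f(x)=\mathbb Ef(x+w_t)$, regarded as a function of $x_V$, and put
$$h(\theta)=\tilde f\big(\theta_V+b^*_V(\theta)\big).$$
The function $h$ is $2\pi$-periodic in each coordinate and depends only on $\theta_U$. It is bounded by $\|f\|$ and has Lipschitz constant at most $C_0\|f\|$. By (17) and (A1),
$$|\mathbb E_tf(\theta_t)-h(\theta_{t-1})|\le C\bar\varepsilon\|f\|.\tag{20}$$

With the other coordinates fixed, $\theta_V\mapsto\theta_V+b^*_V(\theta)$ is a bounded continuous perturbation of the identity. By Brouwer's fixed-point theorem it is onto, so $\sup|h|=\sup|\tilde f|$. The polynomial $f$ has at most $(4K+1)^{d+1}$ coefficients, and smoothing multiplies each by at least $e^{-2K^2B^2(d+1)}$. Therefore $\sup|h|\ge c_0\|f\|$.

It follows that $|h|\ge c_0\|f\|/2$ on a ball of radius $c_0/(2C_0)$. Lemma II.1(ii) then gives
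$$\mathbb E_{t-1}|h(\theta_{t-1})|^2\ge c_1\|f\|^2.$$

Fejér means converge uniformly over periodic functions with a given Lipschitz constant. We can thus choose $D\ge2K$, depending only on $d,K,B,\sigma$, so that the Fejér mean $h_D$ of degree $D$ in each variable satisfies $\sup|h-h_D|\le c_1\|f\|/2$. Both $h_D$ and its coefficients are bounded by $\|f\|$. By (20) and (19),
$$\frac{c_1}2\|f\|^2-C\bar\varepsilon\|f\|^2\le\operatorname{Re}\frac1T\sum_t\mathbb E_{t-1}\big[\overline{h_D(\theta_{t-1})}f(\theta_t)\big]\le C\bar\varepsilon\|f\|.$$
Since $\|f\|\le2\kappa^{-3}$, this yields $\|f\|\le C\bar\varepsilon$. Hence $\|\hat\beta^{\,n}-\beta^n\|_1\le C\bar\varepsilon$.

*Step 5 (cancellation).* By (18), $\hat P_n$ and, for $n\ne0$, $\hat Q_n$ are within $C\bar\varepsilon$ of
$$P_n=\frac{q_i^2c_{i,n}}{\mu(n)},\qquad Q_n=q_i^{2-\mathbb 1\{n_i\ne0\}}\,\overline{\mu(n)}\,c_{i,n}.$$
This settles $n=0$. For $n\ne0$, formula (10) evaluated at $(P_n,Q_n,q_i)$ equals $c_{i,n}|\mu(n)|/\mu(n)$.

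Both $|P_n|$ and $|Q_n|$ lie between $|c_{i,n}|/C$ and $C|c_{i,n}|$. Fix a sufficiently large constant $C'$. If $|c_{i,n}|\le C'\bar\varepsilon$, the estimate and its target are both $O(\bar\varepsilon)$. Otherwise, the relative errors of $\hat P_n$, $\hat Q_n$ and $\hat q_i$ are at most $C\bar\varepsilon/|c_{i,n}|\le1/2$. The relative error of (10) is then $O(\bar\varepsilon/|c_{i,n}|)$. In both cases the absolute error is $O(\bar\varepsilon)$.

Step 1 covers the coefficients not supported in $V_i$. Each weight is a sum of at most $6K^2$ moduli of coefficients, so (14) follows. ∎

## Appendix E. Proofs of the Corollaries and Proposition VI.6

*Proof of Corollary VI.2.* Treat the terms with $\|n\|_\infty>K$ as mismatch. Assumption 1 then holds with $\eta=BK^{-s}$ and $\kappa=\kappa_0(3K)^{-\upsilon}$. Since $\lambda\ge\lambda_0$, we have $\gamma\kappa^2\ge cK^{-6\upsilon-3}$ for a constant $c>0$.

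Take $K=\lceil C_1a_{\min}^{-1/(s-6\upsilon-3)}\rceil$ with $C_1$ large. Every edge keeps weight at least $a_{\min}/2$ after truncation, and $2\eta/\bar B\le\gamma\kappa^2a_{\min}/16$. The stated bound on $T$ makes the first term of $\varepsilon$ smaller than $\gamma\kappa^2a_{\min}/16$. Apply Theorem VI.1 with $a_{\min}/2$ in place of $a_{\min}$. ∎

*Proof of Corollary VI.4.* Take $b$ to be the current drift, and treat its difference from earlier drifts as mismatch. On the record, this mismatch is at most $\eta=\nu(T+2)$. For $\nu\le1$, both $\eta$ and $\sqrt{\log(p/\delta)/T}$ are $O((\nu\log(p/\delta))^{1/3})$, so (14) gives the claim when $\eta\le B$. If $\nu>1$ or $\eta>B$, the claim holds because the estimates (10) and the true weights are bounded by a constant. ∎

*Proof of Corollary VI.5.* The functions $b_i$ and $\hat b_i^{(k)}$ have boundedly many nonzero coefficients. By (14) and the Borel–Cantelli lemma, almost surely
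$$\epsilon_k:=\sup_\theta\|\hat b^{(k)}(\theta)-b(\theta)\|_\infty=O\big(\sqrt{\log(pk)/k}\big).$$
The map $b$ is $2KB$-Lipschitz in the maximum norm. With $\rho=(1-g)(1+2KB)<1$,
$$\|\hat\theta_{k+1}-\theta^{\rm or}_{k+1}\|_\infty\le\rho\|\hat\theta_k-\theta_k^{\rm or}\|_\infty+\epsilon_k.$$
Iterating this inequality proves the claim. ∎

*Proof of Proposition VI.6.* Start at $\theta_0=0$. Under $\mathbb P_j$, $j=2,\dots,p$, let node 1 have drift $a_k\sin(\theta_j-\theta_1)$ at time $k$, and let all other drifts vanish. Under $\mathbb P_0$, let all drifts vanish. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{2\sigma^2}\sum_{k<T}a_k^2.$$
In case (i), take $a_k=a$. In case (ii), take $a_k=\max\{0,a-\nu(T-k)\}$, so that $\sum_{k<T}a_k^2\le a^3/(3\nu)$. In both cases the relative entropy is at most $\frac14\log(p-1)$.

This also bounds the mutual information $I$ between a uniformly chosen $j$ and the data. By Fano's inequality [19], the average error probability is at least
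$$1-\frac{I+\log2}{\log(p-1)}\ge\frac12.$$
An estimate of the weights with maximum error below $a/2$ would identify $j$, which proves the second claim. ∎
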